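# Direct Proofs of Two Variational Theorems for Optimization under Stochastic Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational theory of Royset and Wets for optimization under stochastic ambiguity has two principal results. The first says that the hypo-distance metrizes weak convergence of distribution functions on $\mathbb R^m$. The second bounds a truncated distance between the worst-case objectives of two minsup problems with Lipschitz data and inner maximizers in a given ball. We prove both directly from the definitions. The first follows from monotonicity and a finite cover, and it extends to nondecreasing upper semicontinuous functions with values in $[0,1]$. The second follows by adding two exact-penalty inequalities. This argument removes a restriction on the size of the worst-case values and gives a bound that is never larger than the original one and is attained by affine data.

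**Key words.** stochastic ambiguity, hypo-distance, weak convergence, minsup problems, exact penalty

**AMS subject classifications.** 90C15, 90C31, 90C47, 60B10

## 1. Introduction

A decision made under stochastic ambiguity is judged by its worst cost over a set of plausible models. An approximation theory for such problems needs a distance between models and an estimate of how errors in the data affect the worst cost. Royset and Wets [10] supply both. They do not single out one main theorem, so we treat the principal result on each subject. Their Theorem 3.2 identifies convergence in the hypo-distance with weak convergence. Their Theorem 5.6 estimates the effect of changing the cost, the feasible set, and a decision-dependent ambiguity set all at once. We prove both at full strength and obtain the estimates of their Theorem 3.5 along the way.

The proof of Theorem 3.2 in [10] rests on the sequential characterization of convergence in the hypo-distance, imported from [7, Chapter 7]. It verifies that characterization by means of the portmanteau inequalities and a diagonal construction. We use none of these three tools. For monotone functions, approximate agreement at finitely many well-placed points already controls the hypo-distance.

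The proof of Theorem 5.6 in [10] converts estimates of the data into distances between epigraphs, converts these into estimates of optimal values, and then returns to epigraphs. It applies Propositions 5.3 and 5.5 of that paper five times in all, and their proofs are left to [8]. We evaluate the costs at two inner maximizers and add the resulting inequalities. The only preparation is a three-line penalty estimate. This has two further benefits: (i) the worst-case values need not be bounded by the radius of the ball containing the maximizers, and (ii) the resulting bound is attained.

The elementary ideas involved have precedents. The connection between hypo-convergence and weak convergence goes back to Salinetti and Wets [11]. Testing monotone functions at finitely many points is the classical way to handle the Lévy metric on the line; see [5] for an exposition. Closest to our section 3 is the work of Deride, Royset, and Urrea [4, Theorem 1], who bound truncated hypo-distances by values at the corners of a box partition. A related bound for Hölder functions is [9, Proposition 4.2]. The nearest-point argument and the integral estimate (1) below are standard; see [7, Chapter 4], [10, Proposition 5.1], and [4, Propositions 2 and 3]. Our penalty estimate is a form of Clarke's exact penalty principle [3, Proposition 2.4.3]. Moving an optimizer to a nearby feasible set is the usual route to Lipschitz continuity of optimal values; see [1, Chapter 1], and [6, 12] for further results of that type. Our contribution is to show that these devices suffice for the theorems of [10]. Each is proved where it is used.

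Section 2 fixes the definitions. Section 3 treats distribution functions, and section 4 treats minsup problems. The last two sections are independent of each other.

## 2. Problem formulation and distances

We write $\mathbb B$ for the closed Euclidean unit ball and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors, including strict ones, apply to every component. The space $\mathbb R^k\times\mathbb R$ carries the norm $\|(\xi,t)\|=\max\{\|\xi\|_2,|t|\}$, whose closed unit ball is $\mathbb S$.

### 2.1. Hypo-distance

Let $\mathcal F$ be the set of nondecreasing upper semicontinuous functions $F:\mathbb R^m\to[0,1]$. It contains all distribution functions. For $F\in\mathcal F$, the set $\operatorname{hypo}F=\{(\xi,t):t\le F(\xi)\}$ is closed and contains the origin. The *$\rho$-hypo-distance* and the *hypo-distance* are

$$
d^h_\rho(F,G)=\max_{z\in\rho\mathbb S}\big|\operatorname{dist}(z,\operatorname{hypo}F)-\operatorname{dist}(z,\operatorname{hypo}G)\big|,
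\qquad
d^h(F,G)=\int_0^\infty d^h_\rho(F,G)e^{-\rho}\,d\rho .
$$

Lowering a point of either hypograph by $1$ puts it in the other, so $d^h_\rho\le1$. Since $d^h_\rho$ is nondecreasing in $\rho$, splitting the integral at $\rho$ gives

$$
e^{-\rho}d^h_\rho\ \le\ d^h\ \le\ (1-e^{-\rho})d^h_\rho+e^{-\rho}. \tag{1}
$$

Thus $d^h(F^\nu,F)\to0$ if and only if $d^h_\rho(F^\nu,F)\to0$ for every $\rho\ge1$.

Distribution functions $F^\nu$ *converge weakly* to a distribution function $F$ if $F^\nu(\xi)\to F(\xi)$ at each continuity point $\xi$ of $F$. This is the textbook description of weak convergence of the corresponding measures [2, section 29], and it is also used in [10].

### 2.2. Minsup problems

Let $(Y,d_Y)$ be a metric space, and let $\mathbb B_\lambda$ be its closed ball of radius $\lambda$ about a fixed point. The space is *proper* if its closed balls are compact. Put $e(S,S')=\sup_{z\in S}\operatorname{dist}(z,S')$, with value $0$ when $S$ is empty. For nonempty $S,S'\subset Y$, let

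$$
\hat d_\lambda(S,S')=\max\{e(S\cap\mathbb B_\lambda,S'),\ e(S'\cap\mathbb B_\lambda,S)\}.
$$

The same notation applies in $\mathbb R^n$ and $\mathbb R^n\times\mathbb R$, with balls centered at the origin.

A problem is specified by a nonempty closed set $C\subset\mathbb R^n$, a mapping $D_0:\mathbb R^n\rightrightarrows Y$ with nonempty closed values, and a cost $\varphi_0:\mathbb R^n\times Y\to\mathbb R$. It reads

$$
\min_{x\in C}h_0(x),\qquad\text{where}\quad h_0(x)=\sup_{y\in D_0(x)}\varphi_0(x,y).
$$

Its *sup-projection* $h$ is the restriction of $h_0$ to the points of $C$ where $h_0$ is finite. It is said to exist if there is such a point. Data $C^\nu,D_0^\nu,\varphi_0^\nu$ of the same kind define $h_0^\nu$ and $h^\nu$. The two problems are compared through

$$
\hat d^e_\rho(h,h^\nu)=\hat d_\rho(\operatorname{epi}h,\operatorname{epi}h^\nu),
\qquad
\operatorname{epi}h=\{(x,t)\in C\times\mathbb R:h_0(x)\le t\}.
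$$

This is the quantity by which [10] estimates the lop-distance.

We say that the two problems have *Lipschitz data*, with nonnegative real-valued moduli $\kappa_1,\kappa_2,\gamma$, if for all $r,\lambda\ge0$, $x,x'\in r\mathbb B$, and $y,y'\in\mathbb B_\lambda$,

$$
\begin{aligned}
|\varphi_0(x,y)-\varphi_0(x',y)|&\le\kappa_1(r,\lambda)\|x-x'\|_2,\\
|\varphi_0(x,y)-\varphi_0(x,y')|&\le\kappa_2(r,\lambda)\,d_Y(y,y'),\\
\hat d_\lambda(D_0(x),D_0(x'))&\le\gamma(r)\|x-x'\|_2,
\end{aligned}\tag{2}
$$

and the same inequalities hold for $\varphi_0^\nu$ and $D_0^\nu$. These are the standing assumptions of [10, Theorem 5.6].

## 3. Hypo-distance for distribution functions

### 3.1. Weak convergence

We first relate $d^h_\rho$ to function values.

**Proposition 3.1 (pointwise comparisons).** *Let $F,G\in\mathcal F$, $\rho\in[1,\infty)$, and $\eta\ge0$.*

(i) *If $d^h_\rho(F,G)\le\eta$, then $F(\xi)\le G(\xi+\eta\mathbf 1)+\eta$ for all $\xi\in\rho\mathbb B$.*

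(ii) *If for each $\xi\in2\rho\mathbb B$ there is a $\zeta\in\xi+\eta\mathbb B$ with $F(\xi)\le G(\zeta)+\eta$ and $G(\xi)\le F(\zeta)+\eta$, then $d^h_\rho(F,G)\le\eta$.*

*Proof.* (i) The point $(\xi,F(\xi))$ lies in $\rho\mathbb S\cap\operatorname{hypo}F$, so it is within $\eta$ of some $(\zeta,t)\in\operatorname{hypo}G$. Hence $F(\xi)-\eta\le t\le G(\zeta)\le G(\xi+\eta\mathbf 1)$.

(ii) Let $z\in\rho\mathbb S$, and let $(\xi,t)$ be a point of $\operatorname{hypo}F$ nearest to $z$. It is no farther from $z$ than the origin is, so $\xi\in2\rho\mathbb B$. The point $(\zeta,t-\eta)$ belongs to $\operatorname{hypo}G$ and is within $\eta$ of $(\xi,t)$. Therefore $\operatorname{dist}(z,\operatorname{hypo}G)\le\operatorname{dist}(z,\operatorname{hypo}F)+\eta$. Now exchange $F$ and $G$. $\square$

**Theorem 3.2 (hypo-distance and weak convergence).** *For $F^\nu,F\in\mathcal F$, the following are equivalent:*

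(a) *$d^h(F^\nu,F)\to0$;*

(b) *$F^\nu\to F$ at every continuity point of $F$;*

(c) *$F^\nu\to F$ pointwise on a dense set $Q\subset\mathbb R^m$.*

*In particular, when $F^\nu$ and $F$ are distribution functions, $d^h(F^\nu,F)\to0$ if and only if $F^\nu$ converges weakly to $F$.*

*Proof.* (a)$\Rightarrow$(b). Fix $\xi$ and $\eta>0$, and take $\rho\ge1$ such that $\rho\mathbb B$ contains $\xi$ and $\xi-\eta\mathbf 1$. By (1) and Proposition 3.1(i), for all large $\nu$,

$$
F(\xi-\eta\mathbf 1)-\eta\ \le\ F^\nu(\xi)\ \le\ F(\xi+\eta\mathbf 1)+\eta .
$$

If $F$ is continuous at $\xi$, both bounds tend to $F(\xi)$ as $\eta\downarrow0$.

(b)$\Rightarrow$(c). The continuity points of $F$ are dense. Indeed, for any $\xi$, the monotone function $t\mapsto F(\xi+t\mathbf 1)$ is continuous at all but countably many $t$. For such a $t$, $F$ is continuous at $\zeta=\xi+t\mathbf 1$, because its values on $\zeta+s\mathbb B$ lie between $F(\zeta-s\mathbf 1)$ and $F(\zeta+s\mathbf 1)$.

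(c)$\Rightarrow$(a). Fix $\rho\ge1$ and $\eta>0$. Since $Q$ is dense, the open sets

$$
U_\zeta=\{\xi:\xi<\zeta,\ \|\xi-\zeta\|_2<\eta\},\qquad\zeta\in Q,
$$

cover $\mathbb R^m$. Those indexed by some finite $N\subset Q$ cover $2\rho\mathbb B$. For all large $\nu$ we have $|F^\nu-F|\le\eta$ on $N$. Then, for $\zeta\in N$ and $\xi\in U_\zeta$,

$$
F(\xi)\le F(\zeta)\le F^\nu(\zeta)+\eta,
\qquad
F^\nu(\xi)\le F^\nu(\zeta)\le F(\zeta)+\eta .
$$

Proposition 3.1(ii) gives $d^h_\rho(F^\nu,F)\le\eta$, and (a) follows from (1). $\square$

The last assertion of the theorem is [10, Theorem 3.2].

### 3.2. Estimates of Lévy type

For $F,G\in\mathcal F$, $c>0$, and $r\in[0,\infty]$, let $\ell(c,r)$ be the infimum of all $\eta\ge0$ such that

$$
F(\xi)\le G(\xi+c\eta\mathbf 1)+\eta
\quad\text{and}\quad
G(\xi)\le F(\xi+c\eta\mathbf 1)+\eta
\qquad\text{whenever }\|\xi\|_2\le r .
$$

Proposition 3.1 also yields the three bounds on $d^h$ in [10, Theorem 3.5].

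**Corollary 3.3 (bounds on the hypo-distance).** *For $F,G\in\mathcal F$ and $\rho\in[1,\infty)$,*

$$
e^{-\rho}\ell(1,\rho)\le d^h(F,G)\le e^{-\rho}+(1-e^{-\rho})\,\ell(m^{-1/2},2\rho).
$$

*Moreover, $d^h(F,G)\le\ell(m^{-1/2},\infty)$.*

*Proof.* Proposition 3.1(i) gives $\ell(1,\rho)\le d^h_\rho(F,G)$. Part (ii), with $\zeta=\xi+\eta\mathbf 1/\sqrt m$, gives $d^h_\rho(F,G)\le\ell(m^{-1/2},2\rho)\le\ell(m^{-1/2},\infty)$. Insert these in (1), and let $\rho\to\infty$ for the last claim. $\square$

## 4. Stability of minsup problems and solution estimates

### 4.1. Distance between sup-projections

A Lipschitz function cannot greatly exceed its supremum over a set at points near that set.

**Proposition 4.1 (penalty estimate).** *Let $S\subset Y$ be nonempty and closed, and let $y\in\mathbb B_\lambda$ satisfy $\operatorname{dist}(y,S)\le s$. If $g:Y\to\mathbb R$ is $K$-Lipschitz on $\mathbb B_{\lambda'}$ for some $\lambda'>\lambda+s$, then*

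$$
g(y)\le\sup\nolimits_S g+Ks .
$$

*If $Y$ is proper, $\lambda'\ge\lambda+s$ suffices.*

*Proof.* For $0<\tau\le\lambda'-\lambda-s$, choose $z\in S$ with $d_Y(y,z)\le s+\tau$. Then $z\in\mathbb B_{\lambda'}$, so $g(y)\le g(z)+K(s+\tau)\le\sup_Sg+K(s+\tau)$. Let $\tau\downarrow0$. If $Y$ is proper, the distance to $S$ is attained and we can take $\tau=0$. $\square$

**Theorem 4.2 (stability for Lipschitz data).** *Consider two problems as in section 2.2 with Lipschitz data. Fix $\rho\ge0$ and put $\delta=\hat d_\rho(C,C^\nu)$. Suppose that $\rho^*\ge\rho+\delta$, $\lambda^*\ge0$, $\sigma<\infty$, and*

(i) *$\Delta:=\sup_{x\in\rho\mathbb B}\hat d_{\lambda^*}(D_0(x),D_0^\nu(x))\le\sigma$;*

(ii) *for each $x\in\rho^*\mathbb B$, the suprema defining $h_0(x)$ and $h_0^\nu(x)$ are attained at points of $\mathbb B_{\lambda^*}$;*

(iii) *$h_0$ and $h_0^\nu$ are finite-valued.*

*Let $\varepsilon>0$, with $\varepsilon=0$ allowed if $Y$ is proper, and set*

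$$
\begin{aligned}
E&=\sup_{\rho\mathbb B\times\mathbb B_{\lambda^*}}|\varphi_0-\varphi_0^\nu|,
&K&=\kappa_2\big(\rho^*,\lambda^*+\gamma(\rho^*)\rho^*+\varepsilon\big),\\
L_1&=\kappa_1(\rho^*,\lambda^*)+K\gamma(\rho^*),
\qquad&L_2&=\kappa_2(\rho,\lambda^*+\sigma+\varepsilon).
\end{aligned}
$$

*Then the sup-projections exist and*

$$
\hat d^e_\rho(h,h^\nu)\le\max\{\delta,\beta\},\qquad\text{where}\quad\beta=E+L_1\delta+L_2\Delta. \tag{3}
$$

*Proof.* By (iii), $h$ and $h^\nu$ exist and have domains $C$ and $C^\nu$. Let $x\in C\cap\rho\mathbb B$, and let $x'$ be a point of $C^\nu$ nearest to $x$. Then $\|x-x'\|_2\le\delta$ and $x,x'\in\rho^*\mathbb B$. By (ii), there are maximizers $y',y\in\mathbb B_{\lambda^*}$ for $h_0^\nu(x')$ and $h_0^\nu(x)$, respectively. By (2) and (i),

$$
\operatorname{dist}(y',D_0^\nu(x))\le\gamma(\rho^*)\delta\le\gamma(\rho^*)\rho^*,
\qquad
\operatorname{dist}(y,D_0(x))\le\Delta\le\sigma .
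$$

Apply Proposition 4.1 to $\varphi_0^\nu(x,\cdot)$ and $D_0^\nu(x)$ with $s=\gamma(\rho^*)\delta$, and to $\varphi_0(x,\cdot)$ and $D_0(x)$ with $s=\Delta$. This gives the last inequality in each of the lines

$$
\begin{aligned}
h_0^\nu(x')&=\varphi_0^\nu(x',y')\le\varphi_0^\nu(x,y')+\kappa_1(\rho^*,\lambda^*)\delta\le h_0^\nu(x)+L_1\delta,\\
h_0^\nu(x)&=\varphi_0^\nu(x,y)\le\varphi_0(x,y)+E\le h_0(x)+E+L_2\Delta .
\end{aligned}
$$

Adding them, we have found for each $x\in C\cap\rho\mathbb B$ a point $x'\in C^\nu$ with

$$
\|x-x'\|_2\le\delta\qquad\text{and}\qquad h^\nu(x')\le h(x)+\beta. \tag{4}
$$

Hence every $(x,t)\in\operatorname{epi}h\cap\rho\mathbb S$ is within $\max\{\delta,\beta\}$ of $(x',t+\beta)\in\operatorname{epi}h^\nu$. The hypotheses are symmetric in the two problems, so (3) follows. $\square$

Theorem 5.6 of [10] makes the same assumptions and requires in addition that $|h_0|,|h_0^\nu|\le\lambda^*$ on $\rho^*\mathbb B$. Its conclusion, with the constants as they appear in displays (5) and (6) of that paper, is

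$$
\hat d^e_\rho(h,h^\nu)\le E+\bar\kappa_1\delta+\bar\kappa_2\Delta,
$$

where

$$
\bar\kappa_1=\max\big\{1,\ \kappa_1(\rho^*,\lambda^*)+\max\{1,K\}\gamma(\rho^*)\big\},
\qquad
\bar\kappa_2=\max\{1,L_2\}.
$$

Since $\bar\kappa_1\ge\max\{1,L_1\}$ and $\bar\kappa_2\ge L_2$, that bound is at least as large as both $\delta$ and $\beta$. Thus Theorem 4.2 contains the original statement, including the case $\varepsilon=0$ for proper $Y$.

In [10], $\hat d^e_\rho$ is defined only for lower semicontinuous functions. Our proof does not use this property, but it does hold. If $x^k\to x$ and $y\in D_0(x)$, then (2) provides $y^k\in D_0(x^k)$ with $y^k\to y$, and

$$
\liminf h_0(x^k)\ge\lim\varphi_0(x^k,y^k)=\varphi_0(x,y).
$$

Taking the supremum over $y$ shows that $h_0$ is lower semicontinuous. Since $C$ is closed, so is $\operatorname{epi}h$. The same reasoning applies to $h^\nu$.

### 4.2. Solution estimates and sharpness

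Inequality (4) bounds errors in values and solutions without any reference to epigraphs.

**Corollary 4.3 (minsup-values and minsup-points).** *Under the assumptions of Theorem 4.2, suppose that each of $h$ and $h^\nu$ has a global minimizer in $\rho\mathbb B$. Then*

$$
|\min h-\min h^\nu|\le\beta,
$$

*and every minimizer of $h^\nu$ in $\rho\mathbb B$ is within $\delta$ of a point $x'\in C$ with $h(x')\le\min h+2\beta$.*

*Proof.* Applying (4) at a minimizer of $h$ in $\rho\mathbb B$ gives $\min h^\nu\le\min h+\beta$. Now exchange the problems and apply (4) at any minimizer of $h^\nu$ in $\rho\mathbb B$. This produces $x'\in C$ within distance $\delta$ such that

$$
\min h\le h(x')\le\min h^\nu+\beta\le\min h+2\beta .\qquad\square
$$

**Example 1: Affine data.** Let $n=1$ and $Y=\mathbb R$, with balls centered at $0$. For arbitrary nonnegative numbers $a,b,c,E,\delta,\Delta$, take

$$
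\begin{aligned}
C&=\{0\},&D_0(x)&=\{cx\},&\varphi_0(x,y)&=ax+by,\\
C^\nu&=\{\delta\},\quad&D_0^\nu(x)&=\{cx+\Delta\},\quad&\varphi_0^\nu(x,y)&=ax+by+E.
\end{aligned}
$$

These data are Lipschitz with $\kappa_1=a$, $\kappa_2=b$, and $\gamma=c$. For any $\rho\ge0$, the hypotheses of Theorem 4.2, and those of [10], hold with $\rho^*=\rho+\delta$, $\sigma=\Delta$, and $\lambda^*$ large. The numbers $E,\delta,\Delta$ then have the meaning given to them in the theorem. We have $h(0)=0$ and

$$
h^\nu(\delta)=E+(a+bc)\delta+b\Delta=\beta .
$$

The origin therefore belongs to $\operatorname{epi}h$ and has distance $\max\{\delta,\beta\}$ from $\operatorname{epi}h^\nu$. Hence (3) is an equality for every choice of the six parameters. The case $a=E=\Delta=0$, $b=\delta=1$, $c>1$ also shows that the factor $\gamma(\rho^*)$ cannot be omitted from $L_1$ or from $\bar\kappa_1$.
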